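\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Fast attention at the price of nearest neighbor search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

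\begin{abstract}
Transformers built from Approximate Nearest Neighbor Attention (ANNA) are equivalent to Massively Parallel Computation (MPC) up to polynomial losses: a factor $N^\delta$ between width and local memory, and a factor $N^{3/c^2}$ in total memory, for approximation factor $c>\sqrt3$. We remove the first loss and reduce the second. We prove that (1) ANNA-transformers simulate MPC with optimal width, or with a single head and nearly optimal width, and (2) for every $c>1$, ANNA can be computed with overhead $N^{1/(2c^2-1)+\delta}$, which matches the exponent of optimal data-dependent hashing for nearest neighbor search. The algorithm takes $O(1)$ MPC rounds when the local memory is at least the square of the head dimension. It lets far keys collide with a query, and uses a small sample to certify that the resulting output is nonetheless exactly a valid ANNA output.
\end{abstract}

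\section{Introduction}

Attention over $N$ tokens takes quadratic time, and many faster substitutes have been proposed. One way to measure what such a substitute can express is to compare it with Massively Parallel Computation (MPC)~\cite{KSV}, in which many machines with small memories communicate in rounds. Standard transformers simulate MPC with depth proportional to the number of rounds, but the known converse uses $N^2$ machines~\cite{SHT,SFH}.

Liu, Yu, Sanford, Andoni and Hsu~\cite{ANNA} narrowed this gap with Approximate Nearest Neighbor Attention (ANNA). Here a query must give weight to every key within distance $r$, and must give none to keys beyond distance $cr$. In this paper we sharpen both directions of their equivalence between ANNA-transformers and MPC.

\subsection{ANNA-transformers and MPC}

The \emph{width} of a transformer with $H$ heads of dimension $m$ is $mH$. The main theorem of~\cite{ANNA} has two parts, valid for every small constant $\delta>0$.
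\begin{enumerate}
\item An $R$-round MPC protocol with $O(N)$ machines and local memory $O(N^\eps)$ is simulated by an $O(R)$-layer ANNA-transformer of width $O(N^{\eps+\delta})$. The construction has polynomially many heads, and reducing their number is left open.
\item For $c>\sqrt3$, ANNA has an implementation by locality-sensitive hashing (LSH). With it, $L$ layers of width $O(N^\eps)$ are simulated in $O(L)$ rounds with local memory $O(N^{\eps+\delta})$ and total memory $N^{1+\eps+3/c^2+o(1)}$.
\end{enumerate}
The overhead $N^{3/c^2}$ is far above the cost of \emph{finding} an approximate near neighbor, which is $N^{1/(2c^2-1)+o(1)}$ per query~\cite{AR15}. There is a reason for the difference. A search algorithm inspects the keys in a hash bucket one at a time and discards the far ones. An attention algorithm reads only the sum of the values in the bucket, so one far key can spoil the answer. The implementation in~\cite{ANNA} therefore hashes until no far pair collides at all.

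Is attending to all near neighbors really more expensive than finding one of them?

\subsection{Our contributions}

We show that ANNA can be computed with the exponent of nearest neighbor search, and that width and local memory correspond up to constant factors.

\begin{theorem}[Informal version of Theorems~\ref{thm:forward} and~\ref{thm:converse}]
Fix constants $\eps,\delta\in(0,1)$ and $c>1$.
\begin{enumerate}
\item Every $R$-round MPC protocol with $O(N)$ machines and local memory $O(N^\eps)$ is simulated by an $O(R)$-layer ANNA-transformer of width $O(N^\eps)$, which is optimal. At width $O(N^{\eps+\delta})$, one head per layer suffices.
\item Every $L$-layer ANNA-transformer of width $O(N^\eps)$, implemented as in Section~\ref{sec:alg}, is simulated in $O(L)$ rounds with local memory $s=O(N^\eps)$ and total memory $O(N^{1+\eps+\rho+\delta})$. Here
\[
\rho=\frac1{2c^2-1}\ \text{ if } m^2=O(s),\qquad\text{and}\qquad \rho=\frac1{c^2-1}\ \text{ for arbitrary } m.
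\]
\end{enumerate}
\end{theorem}

The condition $m^2=O(s)$ holds whenever $m\le H$. Under it, the exponent falls by a factor of at least five for every $c>\sqrt3$. The algorithm is also sub-quadratic in $N$ for $1<c\le\sqrt3$, and its failure probability is $N^{-\omega(1)}$. For exact-match attention, the case $r=0$, we obtain an equivalence with MPC that loses only constant factors (Corollary~\ref{cor:equiv}).

The main new idea is an \emph{audit} of hash buckets. A far key is harmless if its value can be rewritten as a small combination of the values of the other, permitted keys. Lewis weights of the value vectors measure how far this can fail, and they sum to about $m$. Checking about $m$ sampled keys thus either exposes a far key or certifies the entire bucket sum.

\subsection{Other related works}

Our hashing scheme is a constant-depth variant of the data-dependent trees of Andoni and Razenshteyn~\cite{AR15} and Andoni, Laarhoven, Razenshteyn and Waingarten~\cite{ALRW}. The alternation between removing dense clusters and applying spherical filters~\cite{BDGL} comes from those works, as does the exponent $1/(2c^2-1)$. This exponent is optimal for data-dependent hashing in the model of~\cite{AR16}, while data-oblivious LSH cannot improve on $1/c^2$~\cite{OWZ}.

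Far pairs inside buckets are also the obstacle for high-dimensional spanners. Har-Peled, Indyk and Sidiropoulos~\cite{HIS} exclude them with collision probability $N^{-3}$, as~\cite{ANNA} does. Andoni and Zhang~\cite{AZ} test buckets by furthest neighbor search and get directed spanners of size $N^{2-\Omega((c-1)^2)}$ for $c$ near $1$; this was improved to $N^{2-\Omega(c-1)}$ in~\cite{JPS}. A black-box reduction from spanners to batch nearest neighbor search, with a loss in both approximation and exponent, appears in~\cite{APSZ}. For range counting, Kalavas and Psarros~\cite{KP} descend a partition tree with a test at each node, at a cost that grows with the number of points at distance between $r$ and $cr$. These works control \emph{which} points are counted. We use the freedom that ANNA leaves in the weights, and we make no claim about spanners or range counting.

The iteration we use for Lewis weights is due to Cohen and Peng~\cite{CP}. Leverage scores of the \emph{keys} were used in~\cite{Lev} to locate large attention scores. We are not aware of an earlier use of the \emph{values} to certify hash buckets.

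Our simulation of MPC first makes the communication pattern independent of the input. Chan, Chung, Lin and Shi~\cite{CCLS} showed that this is possible with constant overhead; we give a deterministic version from columnsort~\cite{Leighton} and Bene\v{s} routing~\cite{Benes}. Back de Luca et al.~\cite{Pos} used Bene\v{s} networks to simulate MPC by attention that depends only on positions, with $O(R\log N)$ layers and $2s$ heads. For softmax attention, one head of dimension $N^{\eps+\delta}$ was known to suffice~\cite{SFH}.

\section{Preliminaries}

\subsection{ANNA and transformers}

A head maps the state of token $i$ to a query, key and value $q_i,k_i,v_i\in\R^m$. As in the constructions of~\cite{SHT,ANNA}, these element-wise maps are arbitrary, and they have access to the position $i$. Write $\mathcal N(q,t)=\{j:\|q-k_j\|\le t\}$.

\begin{definition}[ANNA~\cite{ANNA}]\label{def:anna}
An \emph{ANNA mechanism} with parameters $r,c,\ell,\eta$ is a possibly randomized mechanism whose $i$-th output equals $\sum_j w_{i,j}v_j$ for some weights $w_{i,j}\ge0$. For each $i$ the weights sum to $1$ or all vanish. With probability at least $1-\eta$, for all $i$ and $j$,
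\[
w_{i,j}>0\ \Rightarrow\ j\in\mathcal N(q_i,cr),
\qquad
j\in\mathcal N(q_i,r)\ \Rightarrow\ w_{i,j}\ge\frac1{(|\mathcal N(q_i,cr)|-1)\ell+1}.
\]
\end{definition}

Vanishing weights are needed for queries with no neighbors, and~\cite{ANNA} uses this convention for exact matches. \emph{Exact-Match Attention} (EMA) is the case $r=0$, $\ell=1$, $\eta=0$: it averages the values whose keys equal the query.

A layer applies $H$ heads, and the new state of a token is the concatenation of its $H$ outputs. Output matrices can be absorbed into the next element-wise maps, and no residual connection is used. A transformer is a sequence of $L$ layers followed by an element-wise output map. Coordinates are fixed-point numbers with $O(\log N)$ bits, and head outputs are rounded to this precision.

\subsection{Massively Parallel Computation}

\begin{definition}[MPC]
An MPC protocol has $P$ machines, each with $s$ words of $\Theta(\log N)$ bits. In a round, each machine computes an arbitrary function of its memory, and then sends and receives at most $s$ words. The $N$ input words and the $N$ output words occupy fixed locations on the first $\ceil{N/s}$ machines. The \emph{total memory} is $Ps$.
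\end{definition}

As in~\cite{ANNA}, a protocol that simulates a randomized transformer can read the transformer's random seed. Hidden constants may depend on all parameters declared constant, and $N$ is sufficiently large.

\section{Approximate Nearest Neighbor Attention with audits}\label{sec:alg}

We first show that a sum of values can be valid even when far keys contribute to it (Section~\ref{sec:absorb}). We then turn this into an algorithm (Section~\ref{sec:audit}).

\subsection{Absorbing far keys}\label{sec:absorb}

Let $\bar v_j=(v_j,1)\in\R^{m+1}$, so that a sum of the $\bar v_j$ records both a sum of values and a count. For a set $B$ of keys, call $(\sigma_j)_{j\in B}$ \emph{sensitivity bounds} if
\begin{equation}\label{eq:sens}
|\ip{\bar v_j}{y}|\le\sigma_j\sum_{j'\in B}|\ip{\bar v_{j'}}{y}|
\qquad\text{for all } j\in B,\ y\in\R^{m+1}.
\end{equation}

\begin{lemma}[Absorption]\label{lem:absorb}
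Suppose $F\subseteq B$ and $\sum_{j\in F}\sigma_j\le1/3$. Then there are $\omega_j\in[1/2,3/2]$ with
\[
\sum_{j\in B}\bar v_j=\sum_{j\in B\setminus F}\omega_j\bar v_j .
\]
\end{lemma}

\begin{proof}
Summing \eqref{eq:sens} over $F$ and rearranging gives, for every $y$,
\[
\Big\langle\sum_{j\in F}\bar v_j,y\Big\rangle\le\sum_{j\in F}|\ip{\bar v_j}{y}|\le\frac12\sum_{j\in B\setminus F}|\ip{\bar v_j}{y}|.
\]
The right side is the maximum of $\ip{\cdot}{y}$ over the compact convex set $\{\sum_{j\in B\setminus F}x_j\bar v_j:|x_j|\le1/2\}$. By the separating hyperplane theorem, $\sum_{j\in F}\bar v_j$ lies in that set. Take $\omega_j=1+x_j$.
\end{proof}

Sensitivity bounds with a small sum come from a few steps of the Lewis weight iteration~\cite{CP}. For a positive vector $\sigma$, let
\[
M(\sigma)=\sum_{j\in B}\frac{\bar v_j\bar v_j^{\top}}{\sigma_j},
\qquad
\Phi_j(\sigma)=\big(\bar v_j^{\top}M(\sigma)^{+}\bar v_j\big)^{1/2}
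=\max\{|\ip{\bar v_j}{y}|:y^{\top}M(\sigma)y\le1\},
\]
where $M^+$ is the pseudoinverse. Start from $\sigma^{(0)}_j=1$. Let $\sigma_j^{(n+1)}$ be the least integer power of $2$ that is at least $\max\{\Phi_j(\sigma^{(n)}),1/N\}$.

\begin{lemma}[Sensitivity bounds]\label{lem:lewis}
If $|B|\le N$, then every $\sigma^{(n)}$ satisfies \eqref{eq:sens}, and $\sum_j\sigma^{(n)}_j\le9(m+1)N^{2^{-n}}$.
\end{lemma}

\begin{proof}
The second formula for $\Phi_j$ shows that the update is monotone in $\sigma$ and that $\Phi_j(\sigma^{(0)})\le1$. So $\sigma^{(1)}\le\sigma^{(0)}$, and by induction $\Phi(\sigma^{(n)})\le\sigma^{(n+1)}\le\sigma^{(n)}$ coordinatewise.

Fix $\sigma=\sigma^{(n)}$ and $y$, and put $x=(y^\top M(\sigma)y)^{1/2}$. Then $|\ip{\bar v_j}{y}|\le\sigma_jx$ for all $j$. Hence
$x^2=\sum_j\ip{\bar v_j}{y}^2/\sigma_j\le x\sum_j|\ip{\bar v_j}{y}|$. These two inequalities give \eqref{eq:sens}.

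Let $Z_n=\sum_j\sigma_j^{(n)}$. We have $\sum_j\Phi_j(\sigma)^2/\sigma_j=\operatorname{tr}(M^+M)\le m+1$, so Cauchy--Schwarz gives $Z_{n+1}\le2\sqrt{(m+1)Z_n}+2$. The bound follows by induction from $Z_0\le N$.
\end{proof}

\subsection{The audited algorithm}\label{sec:audit}

Algorithm~\ref{alg:main} hashes the queries and keys into buckets, and splits the keys of each bucket into a shallow tree of \emph{blocks}. Each block has a small set of \emph{witnesses}. A query takes the sum of a block if no witness is far from it, and otherwise tries the sub-blocks. The small constants $\zeta$ and $\theta$, the cap $\Lambda$, the precise meaning of ``far'', and the hash forest are given in Appendix~\ref{app:alg}.

The \emph{unaudited variant} grows the forest deeper and has no witnesses. In it, every query of a leaf $(A,S)$ accepts $S$.

\begin{algorithm}[t]
\caption{ANNA implementation with audited buckets}\label{alg:main}
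\begin{algorithmic}[1]
\Require Queries, keys and values $q_i,k_i,v_i\in\R^m$ for $i\in[N]$
\State Project the queries and keys to $O(\log^2N)$ dimensions.
\For{each of $\ceil{N^{2\zeta}}$ independent trials}
 \State Build a hash forest. Each leaf has a set $A$ of queries and a set $S$ of keys.
 \State Split each $S$ evenly into at most $\ceil{N^\theta}$ blocks, and recurse down to single keys.
 \For{each block $B$, including each $S$}\Comment{\textbf{Preprocessing phase}}
  \State Store $\sum_{j\in B}\bar v_j$.
  \If{$|B|\le mN^\theta$} $W_B\gets B$.
  \Else
   \State Compute $\sigma=\sigma^{(n)}$ for $n=\ceil{\log_2(2/\theta)}$.
   \State Put each $j\in B$ in $W_B$ independently with probability $\min\{1,\sigma_j\ln^2N\}$.
   \State Truncate $W_B$ to its first $\floor{mN^\theta}$ elements.
  \EndIf
 \EndFor
 \State For each leaf $(A,S)$, place every query of $A$ at the block $S$.
 \For{each level of blocks}\Comment{\textbf{Query phase}}
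  \State A query that is at more than $\Lambda$ blocks abandons all of them.
  \State A query at $B$ \emph{accepts} $B$ if no key of $W_B$ is far from it.
  \State Otherwise it moves to all children of $B$.
 \EndFor
\EndFor
\State \Return for each query, $\sum_B\sum_{j\in B}v_j\big/\sum_B|B|$ over its accepted blocks ($0$ if there are none).
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantee for audited ANNA]\label{thm:alg}
Fix constants $c>1$ and $\delta,a>0$. Let $r>0$ and $m\le N$.
\begin{enumerate}
\item[(a)] With $\rho=1/(2c^2-1)$, Algorithm~\ref{alg:main} is an ANNA mechanism with $\ell=O(N^{\rho+\delta})$ and $\eta=N^{-\omega(1)}$. It runs in time $O(m^2N^{1+\rho+\delta})$.
\item[(b)] With $\rho_a=(2+a)/(2c^2-2)$, the unaudited variant is an ANNA mechanism with $\ell=O(N^{\rho_a+\delta})$ and $\eta=O(N^{-a})$. It runs in time $O(mN^{1+\rho_a+\delta})$.
\end{enumerate}
\end{theorem}

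The proof is in Appendix~\ref{app:alg}. Time counts real arithmetic operations and random samples. For comparison, the algorithm of~\cite{ANNA} has $\ell=N^{3/c^2+o(1)}$, $\eta=N^{-1+3/c^2+o(1)}$, and time $mN^{1+3/c^2+o(1)}$. At that failure probability, $a=1-3/c^2$, part~(b) already halves the exponent to $3/(2c^2)$.

\begin{remark}
In part~(a), the weights required by Definition~\ref{def:anna} come from Lemma~\ref{lem:absorb}. They depend on the values, and the algorithm never computes them. The output equals the weighted average exactly, so any construction that is correct for all weights allowed by the definition remains correct. In part~(b), the weights are collision counts, as in~\cite{ANNA}.
\end{remark}

\begin{remark}
With all values equal to $1$, ANNA distinguishes queries with a key within distance $r$ from queries with none within $cr$. An exponent below $1/(2c^2-1)$ would therefore beat data-dependent hashing on this batch problem. This is not an unconditional lower bound: for $c$ near $1$, algebraic methods solve the batch problem faster~\cite{ACW}.
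\end{remark}

\section{A tighter equivalence with MPC}

\subsection{ANNA-transformer can simulate MPC with optimal width}

\begin{theorem}[ANNA simulates MPC]\label{thm:forward}
Fix constants $0<\delta\le\eps<1$. Let $\pi$ be a deterministic $R$-round MPC protocol with $P=O(N)$ machines and local memory $O(N^\eps)$. For each of the following shapes, there is an $O(R)$-layer EMA-transformer that agrees with $\pi$ on all inputs:
\begin{enumerate}
\item[(i)] $H=\Theta(N^\delta)$ and $m=O(N^{\eps-\delta})$, so that the width is $O(N^\eps)$;
\item[(ii)] $H=1$ and $m=O(N^{\eps+\delta})$;
\item[(iii)] $H=1$ and $m=O(N^\eps)$, provided that $P=O(N^{1-\delta})$.
\end{enumerate}
Its queries and keys depend only on token positions.
\end{theorem}

\begin{proof}[Proof sketch]
We replace a round by $O(1)$ \emph{exchanges}. In an exchange, fixed groups of about $N^\delta$ machines trade packets of equal size. One layer performs an exchange, and the factor $N^\delta$ can be supplied by heads, by spare coordinates, or by spare tokens. Since the pattern is fixed, packets that are averaged together can occupy disjoint coordinates, and no error-correcting encoding is needed. Appendix~\ref{app:forward} has the full proof.
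\end{proof}

Parts (ii) and (iii) answer the question on the number of heads in~\cite[Appendix~B]{ANNA}. For example, the $k$-hop protocol of~\cite{ANNA} takes $O(\log k)$ rounds on $O(N^{1-\eps})$ machines. By~(iii), $k$-hop is solved in $O(\log k)$ layers by one head of dimension $O(N^\eps)$.

\begin{proposition}[The width is optimal]
Some function is computed in $O(1)$ rounds with local memory $O(N^\eps)$, but requires width $\Omega(N^\eps)$ in any EMA-transformer of depth $\poly(N)$.
\end{proposition}

\begin{proof}
Let $s=\ceil{N^\eps}$. One machine can collect the first $s$ input words and compute any of their $2^{2^{\Omega(s\log N)}}$ Boolean functions. A transformer of width at most $w$ is specified by $\poly(N)$ tables of $2^{O(w\log N)}$ bits. There are only $2^{2^{O(w\log N)}}$ such transformers, so some function needs $w=\Omega(s)$.
\end{proof}

The same count applies to any other fixed attention rule.

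\subsection{MPC can simulate ANNA-transformer with fewer machines}

\begin{theorem}[MPC simulates ANNA]\label{thm:converse}
Fix constants $0<\eps\le\eps'<1$, $c>1$ and $\delta,a>0$. Let $T$ be an $L$-layer transformer with $mH=O(N^\eps)$. In each case below, an $O(L)$-round MPC protocol with local memory $O(N^{\eps'})$ and $P$ machines agrees with $T$ on every input and every seed.
\begin{enumerate}
\item[(i)] The heads are EMA, and $P=O(N^{1+\eps-\eps'})$.
\item[(ii)] The heads run Algorithm~\ref{alg:main}, $m^2=O(N^{\eps'})$, and $P=O(N^{1+\eps-\eps'+1/(2c^2-1)+\delta})$.
\item[(iii)] The heads run the unaudited variant, and $P=O(N^{1+\eps-\eps'+\rho_a+\delta})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:converse}. Theorem~4.2 of~\cite{ANNA} requires $\eps'>\eps$ and uses $N^{1+\eps-\eps'+3/c^2}$ machines. Like that theorem, ours concerns specific implementations of Definition~\ref{def:anna}. The restriction on $m$ in~(ii) is compatible with simulating MPC, as Theorem~\ref{thm:forward}(i) shows for $\delta\ge\eps/2$.

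Combining the two parts~(i) with $\eps'=\eps$ gives an exact characterization.

\begin{corollary}[EMA equals MPC]\label{cor:equiv}
Fix $\eps\in(0,1)$ and let $R=R(N)\ge1$. A function is computed by an $O(R)$-layer EMA-transformer of width $O(N^\eps)$ if and only if it is computed by a deterministic $O(R)$-round MPC protocol with $O(N)$ machines and local memory $O(N^\eps)$.
\end{corollary}

\section{Conclusion and future work}

ANNA can be computed in constant parallel time with the exponent of data-dependent nearest neighbor search, and exact-match attention matches MPC up to constant factors.

Two questions remain. Our audit solves a linear system of order $m+1$ on one machine, and we do not know how to reach the exponent $1/(2c^2-1)$ when $m^2$ exceeds the local memory. We also do not know whether one head of dimension $O(N^\eps)$ suffices for protocols that use $\Theta(N)$ machines.

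\appendix

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

``With overwhelming probability'' means with probability $1-N^{-\omega(1)}$. A \emph{point} is a query or a key. Points are identified by their indices, so equal vectors count separately.

\subsection{Dimension reduction and parameters}

Let $d_0=\ceil{\ln^2N}$. If $m>d_0$, multiply all points by one random $d_0\times m$ sign matrix. For constant $\alpha\in(0,1)$, this multiplies the length of a fixed vector by $(1\pm\alpha)\sqrt{d_0}$, except with probability $2e^{-\Omega(\alpha^2d_0)}$~\cite{Ach}. Fix a constant $c'\in(1,c)$. After rescaling, with overwhelming probability, all query--key distances that were at most $r$ are at most $1$, and all that exceeded $cr$ exceed $c'$. If $m\le d_0$, we only rescale.

Our exponents are continuous in $c$, so we take $c'$ close to $c$ and write $c$ for $c'$ from now on. A query--key pair is \emph{near} if its new distance is at most $1$, and \emph{far} if it exceeds $c$.

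For a small constant $\zeta\in(0,1/2)$, set
\[
b^2=(1-\zeta)c^2,\quad
\rho'=\frac{1+\zeta}{(1-\zeta)(2c^2-1)},\quad
\lambda=\frac1{\rho'}-1,\quad
\gamma=\frac{\zeta^2}8,\quad
w=\ceil{8/\zeta}.
\]
The \emph{budget} is $\beta=\rho'$ in Algorithm~\ref{alg:main}, and $\beta=(2+a+3\zeta)/\lambda$ in the unaudited variant. As $\zeta\to0$, these tend to $\rho$ and $\rho_a$. Choose $\zeta$ so that $b>1$, $\lambda>0$, and $\beta+6\zeta$ is at most the target exponent $\rho+\delta$ or $\rho_a+\delta$.

Let $J\ge0$ be the least integer with $3w(1-\gamma^2)^{J/2}\le(c-1)/2$, and set
\begin{gather*}
\theta=\frac{\zeta}{2J+3+1/(b^2-1)},\qquad
\Lambda=N^{\beta+2\zeta},\qquad
n_0=\ceil{N^{2\theta}\ln^2N},\\
\xi=1/\ln N,\qquad t=\sqrt{2\theta\ln N},\qquad \Gamma=e^{(\ln N)^{2/3}}.
\end{gather*}

\subsection{The hash forest}

A node is a tuple $(A,S,o,\Delta,\tau)$. Here $A$ is a set of queries, $S$ is a set of keys within distance $\Delta$ of the center $o$, and $\tau$ is the budget spent so far.

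The forest is built level by level. When a level has been generated, we remove from each node the queries at distance more than $\Delta+1$ from its center. We then \emph{prune}: a point that occurs in more than $\Lambda$ nodes of the level is deleted from all of them. Nodes without keys are discarded.

\paragraph{Roots.}
Hash all points with $\ceil{3\ln N}$ independent functions $x\mapsto\floor{(\ip gx+z)/w}$, where $g$ is a standard Gaussian vector and $z$ is uniform in $[0,w]$~\cite{DIIM}. Each bucket with a key becomes a root, with $o$ its first key, $\Delta=3w$ and $\tau=0$. The bucket is discarded if one of its keys is more than $3w$ from $o$.

One function separates a near pair with probability at most $1/w$. It identifies two points at distance more than $3w$ with probability at most $\Pr[|Z|<1/3]<1/e$, where $Z$ is standard normal. So a given near pair shares a root with probability at least
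\begin{equation}\label{eq:root}
(1-1/w)^{\ceil{3\ln N}}-N^2\cdot N^{-3}\ \ge\ N^{-7/w}-N^{-1}\ \ge\ N^{-\zeta}.
\end{equation}

\paragraph{Children.}
A node is a leaf if $\tau\ge\beta$ or $2\Delta+1\le c$. Otherwise, write $\hat p$ for the unit vector from $o$ toward a point $p$, taking a fixed unit vector if $p=o$. The children arise in two steps.

\emph{Clusters.} Sample $n_0$ \emph{pivots} uniformly and independently from $S$. Assign each key $k\in S$ to the first pivot $p$ with $\ip{\hat k}{\hat p}\ge\gamma$, if there is one. The set $S_p$ assigned to $p$ gives the child
\[
\big(A,\ S_p,\ o+\gamma\Delta\hat p,\ \Delta\sqrt{1-\gamma^2},\ \tau\big).
\]
This radius is valid. If $\|k-o\|=y\in[0,\Delta]$, the squared distance from $k$ to the new center is at most $y^2-2\gamma^2\Delta y+\gamma^2\Delta^2$. This is convex in $y$ and at most $(1-\gamma^2)\Delta^2$ at both endpoints.

\emph{Shells.} Let $S'$ be the set of unassigned keys. Round each distance from $o$ up to a positive multiple of $\xi$. This partitions $A$ into sets $A_x$ and $S'$ into sets $S_y$, indexed by $O(\log N)$ radii. For each pair of nonempty sets with $|x-y|\le1+2\xi$, define
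\[
U(z)=\frac{z^2-(x-y)^2}{4xy},\qquad u_0=U(1+2\xi),\qquad u=\max\Big\{u_0,\frac1{2c^2}\Big\}.
\]
Apply the first rule that fits.
\begin{enumerate}
\item[(S1)] If $b^2u\ge1$, create the child $(A_x,S_y,o,\Delta,\tau)$ and declare it a leaf.
\item[(S2)] If $|S_y|<N^{-\theta}|S|$, create the child $(A_x,S_y,o,\Delta,\tau)$.
\item[(S3)] Otherwise sample $n_u=\ceil{\Gamma N^{\theta/(1-u)}}$ standard Gaussian vectors. A point $p$ \emph{passes} $g$ if $\ip g{\hat p}\ge t$. Each $g$ gives a child that consists of the points of $A_x$ and $S_y$ that pass it. The child keeps $o$ and $\Delta$, and its spent budget is $\tau+\theta u/(1-u)$.
\end{enumerate}

The forest has constant depth. A path has at most $J$ cluster edges, at most one edge of type (S1), and at most $1/\theta$ edges of type (S2). Each edge of type (S3) spends between $\theta/(2c^2-1)$ and $\theta/(b^2-1)$. In particular, every node has $\tau\le\beta+\theta/(b^2-1)$.

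\subsection{Analysis of the forest}

For $q\in A_x$ and $k\in S_y$, let $\mu(q,k)=(1-\ip{\hat q}{\hat k})/2\in[0,1]$. The points $o+x\hat q$ and $o+y\hat k$ are within $\xi$ of $q$ and $k$, and their squared distance is $(x-y)^2+4xy\mu$. Therefore
\begin{equation}\label{eq:angles}
\text{near}\ \Rightarrow\ \mu\le u_0,\qquad
\text{far}\ \Rightarrow\ \mu>U(c-2\xi)\ge b^2u_0,\qquad
\mu>U(c+2\xi)\ \Rightarrow\ \text{far}.
\end{equation}
The middle inequality uses $b>1$ and $(c-2\xi)^2\ge b^2(1+2\xi)^2$. A near pair always has $|x-y|\le1+2\xi$. Since $|x-y|\le1+2\xi$ and $c>1$, we also have
\begin{equation}\label{eq:gap}
U(c+2\xi)=(1+o(1))\,U(c-2\xi).
\end{equation}
By \eqref{eq:angles}, a leaf of type (S1) has no far pair. By the triangle inequality, neither has a leaf with $2\Delta+1\le c$. So far pairs occur only in leaves with $\tau\ge\beta$.

The next two lemmas are standard ingredients of~\cite{AR15,ALRW}. We include their short proofs.

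\begin{lemma}[Filters]\label{lem:filter}
A point passes a Gaussian vector with probability at most $N^{-\theta}$. If $\mu(q,k)\ge u'$ for some $u'\in[0,1)$, then $q$ and $k$ both pass with probability at most $N^{-\theta/(1-u')}$. If $\mu(q,k)\le u<1/b^2$, then both pass with probability at least $N^{-\theta/(1-u)}e^{-O(\sqrt{\ln N})}$.
\end{lemma}

\begin{proof}
The two inner products are distributed as $\sqrt{1-\mu}\,Z_1\pm\sqrt\mu\,Z_2$, with $Z_1,Z_2$ independent standard normals. Both points pass only if $\sqrt{1-\mu}\,Z_1\ge t$. Both pass if $Z_1\ge(t+1)/\sqrt{1-u}$ and $|Z_2|\le1$. Now use $\Omega(e^{-z^2/2}/z)\le\Pr[Z_1\ge z]\le e^{-z^2/2}$ for $z\ge1$.
\end{proof}

\begin{lemma}[Unassigned keys are spread out]\label{lem:spread}
With overwhelming probability over the pivots of a node, every unit vector $e$ satisfies
$|\{k\in S':\ip{\hat k}{e}\ge\zeta/2\}|\le N^{-2\theta}|S|/\gamma$.
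\end{lemma}

\begin{proof}
Suppose a key $k$ has $\ip{\hat k}{\hat k'}\ge\gamma$ for more than $N^{-2\theta}|S|$ keys $k'\in S$, counting $k$ itself. Then $k$ is unassigned with probability at most $e^{-\ln^2N}$. So we may assume that $S'$ has no such key. The set $X$ in the statement then satisfies
\[
2\gamma|X|^2=(\zeta|X|/2)^2\le\Big\|\sum_{k\in X}\hat k\Big\|^2\le\gamma|X|^2+|X|\,N^{-2\theta}|S|.\qedhere
\]
\end{proof}

\begin{lemma}[One filter removes far keys]\label{lem:step}
Assume the conclusion of Lemma~\ref{lem:spread}, and consider rule \textup{(S3)}. Let $q\in A_x$ have $F_y$ far keys in $S_y$. The expected number of them that pass a given Gaussian vector together with $q$ is $O(F_yN^{-\theta/(1-b^2u)})$.
\end{lemma}

\begin{proof}
Note that $b^2u=\max\{b^2u_0,(1-\zeta)/2\}$. If $U(c-2\xi)\ge(1-\zeta)/2$, then every far key has $\mu>b^2u$ by \eqref{eq:angles}, and Lemma~\ref{lem:filter} applies.

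Otherwise $b^2u=(1-\zeta)/2$, and \eqref{eq:gap} gives $U(c+2\xi)<1/2-\zeta/4$. Let $X=\{k\in S_y:\ip{\hat q}{\hat k}\ge\zeta/2\}$. Since (S2) did not apply, Lemma~\ref{lem:spread} gives $|X|\le N^{-\theta}|S_y|/\gamma$. Every key of $S_y\setminus X$ has $\mu>1/2-\zeta/4$. Such a key is far and has $\mu>b^2u$. Hence $F_y\ge|S_y|/2$, and the keys outside $X$ contribute at most $F_yN^{-\theta/(1-b^2u)}$. The keys in $X$ contribute at most $|X|N^{-\theta}\le(2/\gamma)F_yN^{-2\theta}$, because $q$ must pass. This suffices, as $1/(1-b^2u)\le2$.
\end{proof}

For a query $q$ and a node $\nu$, let $F_q(\nu)$ be the number of keys of $\nu$ that are far from $q$ if $q$ belongs to $\nu$, and $0$ otherwise.

\begin{lemma}[Forest guarantee]\label{lem:forest}
Conditioned on any choice of roots, the following hold.
\begin{enumerate}
\item The expected number of nodes that contain a given point, with each level counted before it is pruned, is at most $N^{\beta+\zeta}$.
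\item Every query $q$ has $\E\sum_{\text{leaves }\nu}F_q(\nu)\le N^{1-\lambda\beta+o(1)}$.
\item A near pair that shares a root shares a leaf with probability $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each of the first two claims we define a potential on nodes. We show that the children of a node have expected total potential at most $N^{o(1)}$ times its own. Deleting points only lowers these potentials, and the depth is constant. So the expected potential of the whole forest is at most $N^{o(1)}$ times that of the roots. Write $\kappa=u/(1-u)$, so that $n_u\le2\Gamma N^{\theta(1+\kappa)}$.

(1) A node that contains the point has potential $N^{-\tau}n_0^{-j}$, where $j$ is the number of cluster edges above it. Other nodes have potential $0$. The cluster children together contribute at most the parent's potential. The point lies in $O(\log N)$ shell pairs. A pair of type (S1) or (S2) contributes a factor of at most $1$. A pair of type (S3) contributes an expected factor of at most $n_uN^{-\theta}N^{-\theta\kappa}\le2\Gamma$. The roots have total potential at most $1$. The expected number of nodes is therefore at most
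\[
N^{o(1)}\cdot N^{\beta+\theta/(b^2-1)}\,n_0^J\le N^{\beta+\zeta}.
\]

(2) Use the potential $F_q(\nu)N^{\lambda\tau}$. The sets $S_p$ and $S_y$ partition $S$, and $q$ lies in at most one $A_x$. So we can treat each part separately, and only rule (S3) can increase its potential. Put $\varphi=b^2u/(1-b^2u)$. By Lemma~\ref{lem:step}, the expected increase is by a factor
\[
O\big(n_u\,N^{-\theta(1+\varphi)}N^{\lambda\theta\kappa}\big)=O\big(\Gamma N^{\theta(\kappa/\rho'-\varphi)}\big).
\]
The ratio $\kappa/\varphi=(1-b^2u)/(b^2(1-u))$ decreases in $u$, because $b>1$. At $u=1/(2c^2)$ it equals $\rho'$. Thus $\kappa/\rho'\le\varphi$, and the factor is $O(\Gamma)=N^{o(1)}$. If the conclusion of Lemma~\ref{lem:spread} fails, the factor is at most $\poly(N)$, which adds $N^{-\omega(1)}$ to its expectation. Finally, the roots have total potential at most $N$, and every leaf with $F_q>0$ has $\tau\ge\beta$.

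(3) Suppose a near pair $(q,k)$ shares a node that is not a leaf. If $k$ joins a cluster, or if (S1) or (S2) applies, the pair shares a child. Under (S3) we have $\mu\le u$, so by Lemma~\ref{lem:filter} the pair shares no child with probability at most $\exp(-\Gamma e^{-O(\sqrt{\ln N})})=o(1)$. The distance rule never removes $q$ from a node that contains $k$. By (1) and Markov's inequality, $q$ or $k$ is pruned at some level with probability at most $2N^{-\zeta}$. A union bound over the levels proves the claim.
\end{proof}

\subsection{Correctness and runtime}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We begin with part~(a). Here $\beta=\rho'$, so $1-\lambda\beta=\beta$.

\emph{Near keys are covered.} Fix a near pair $(q,k)$ and a trial, and condition on roots that the pair shares. The query rejects a block only if the block contains a far key. At any level of blocks, it is therefore at no more than
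\[
\#\{\text{leaves containing }q\}+\ceil{N^\theta}\sum_{\text{leaves }\nu}F_q(\nu)
\]
blocks. By Lemma~\ref{lem:forest}, this quantity has expectation $O(N^{\beta+\zeta})=o(\Lambda)$. So with probability $1-o(1)$, the pair shares a leaf and $q$ never abandons its blocks. In that case $q$ follows the chain of blocks that contain $k$ until it accepts one, at the latest the block $\{k\}$. By \eqref{eq:root}, a trial succeeds in this way with probability at least $N^{-\zeta}/2$. There are $\ceil{N^{2\zeta}}$ trials. With overwhelming probability, every query thus accepts, for each of its near keys, a block containing that key.

\emph{Accepted blocks are valid.} Condition on the forests, which determine all blocks. Consider a block with $|B|>mN^\theta$. By Lemma~\ref{lem:lewis}, its expected sample size is $O(mN^{\theta/2}\ln^2N)$, so by a Chernoff bound the sample is truncated with probability $N^{-\omega(1)}$. For a query $q$, let $F\subseteq B$ be the keys far from $q$. If $\sum_{j\in F}\sigma_j>1/3$, the sample misses $F$ with probability at most $e^{-(\ln^2N)/3}$. There are $\poly(N)$ pairs $(q,B)$. So with overwhelming probability, $\sum_{j\in F}\sigma_j\le1/3$ whenever $q$ accepts such a block. A block with $|B|\le mN^\theta$ is accepted only if $F=\emptyset$. In both cases Lemma~\ref{lem:absorb} applies.

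\emph{The weights.} By the cap $\Lambda$, each query accepts at most $K=O(N^{\beta+4\zeta})$ blocks over all trials. Add the identities of Lemma~\ref{lem:absorb} over the blocks accepted by $q_i$. This gives
\[
\sum_B\sum_{j\in B}\bar v_j=\sum_j\omega_{i,j}\bar v_j,
\]
where $0\le\omega_{i,j}\le3K/2$ for all $j$, $\omega_{i,j}=0$ for far keys, and $\omega_{i,j}\ge1/2$ for near keys. The last coordinate says that $\sum_j\omega_{i,j}=\sum_B|B|$. If any block was accepted, the output is therefore $\sum_jw_{i,j}v_j$ with $w_{i,j}=\omega_{i,j}/\sum_{j'}\omega_{i,j'}$.

Let $n_i$ be the number of keys that are not far from $q_i$. They all lie in the outer neighborhood of Definition~\ref{def:anna}, and every key of $\mathcal N(q_i,r)$ is near. A near key has
\[
w_{i,j}\ge\frac{1/2}{1/2+(n_i-1)\cdot3K/2}=\frac1{(n_i-1)\cdot3K+1}.
\]
So the definition holds with $\ell=3K$.

\emph{Runtime.} Because of the caps, there are $O(N^{1+\beta+4\zeta})$ surviving incidences between points and nodes or blocks, over all trials. Each incidence gives rise to at most $N^\zeta$ pivot tests, filter tests and children, by the choice of $\theta$. An incidence with a block also costs $O(m)$ additions and, for a query, at most $mN^\theta$ distance tests. Every test is in at most $d_0$ dimensions. Computing $\sigma$ for a block with $|B|>m$ takes $O(|B|m^2+m^3)=O(|B|m^2)$ time. The total is $O(m^2N^{1+\beta+6\zeta})$, and it is $O(mN^{1+\beta+6\zeta})$ without the computation of $\sigma$.

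For part~(b), we have $\lambda\beta=2+a+3\zeta$. By Lemma~\ref{lem:forest}, the expected number of far pairs in all leaves of all trials is at most $N\cdot\ceil{N^{2\zeta}}\cdot N^{1-\lambda\beta+o(1)}\le N^{-a}$. With overwhelming probability every near pair shares a leaf in some trial, and each query lies in $K=O(N^{\beta+4\zeta})$ leaves. Let $\omega_{i,j}$ be the number of leaves shared by $q_i$ and $k_j$. The same computation of the weights completes the proof.
\end{proof}

\section{ANNA-transformer can simulate MPC}\label{app:forward}

We prove Theorem~\ref{thm:forward}. In cases (ii) and (iii) a smaller $\delta$ gives a stronger statement, so there we assume $\delta\le\eps/3$. Let $f$ and $N'$ be the largest powers of two that are at most $N^\delta$ and $N$. In the three cases, set respectively
\[
(H,A,B)=(f,1,1),\qquad(1,1,f),\qquad(1,f,1).
\]
Thus $HAB=f$. Let $n=N'/A$. We have $P=O(n)$, so by merging $O(1)$ machines at a time and adding idle ones, we may assume that $\pi$ has exactly $n$ machines.

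We treat retained memory as a message to oneself. Each machine then sends and receives at most $s=\Theta(N^\eps)$ words per round. Give each machine $S$ \emph{cells} of $O(1)$ words, where $S=\Theta(N^\eps)$ is a power of two with $S\ge2s+2f$. Note that $f\le n$.

\begin{definition}[Exchange]
Choose $\log_2f$ bit positions of the machine address. Write the address as $(z,x)$, where $x$ consists of these bits. Write a cell index as $(y,e)$, where $y$ has $\log_2f$ bits. The \emph{exchange} moves the content of cell $(y,e)$ of machine $(z,x)$ to cell $(x,e)$ of machine $(z,y)$.
\end{definition}

Between exchanges, each machine may apply any function to its own cells.

\begin{lemma}[Fixed permutations]\label{lem:perm}
Any fixed permutation of the $nS$ cells can be performed with $O(1)$ exchanges.
\end{lemma}

\begin{proof}
We use the classical three-stage decomposition~\cite{Benes}. Given a permutation of $X\times Y$, draw for each item an edge from its initial $Y$-coordinate to its final one. This bipartite multigraph is $|X|$-regular, so by K\H{o}nig's theorem it has a proper edge coloring with colors $X$. First change the $X$-coordinate of each item to its color. Then correct its $Y$-coordinate, and then its $X$-coordinate. Each of these three steps is a permutation.

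Split the machine address into $g=O(1/\delta)$ groups of at most $\log_2f$ bits, and apply the decomposition recursively to the middle step. We obtain $2g+1$ permutations. One changes only the cell index, so it is local. Each of the others changes only one group of address bits. An exchange on a set of positions that contains the group moves it into the cell index. The permutation is then local, and a second exchange restores the coordinates.
\end{proof}

\begin{lemma}[Sorting]\label{lem:sort}
The contents of the $nS$ cells can be sorted with $O(1)$ exchanges.
\end{lemma}

\begin{proof}
Columnsort~\cite{Leighton} sorts $M=M_1M_2$ items whenever $M_2$ divides $M_1$ and $M_1\ge2(M_2-1)^2$. It uses fixed permutations and four sorting stages, each of which sorts disjoint fixed sets of $M_1$ positions. If $M$ is a large power of two, we can take $M_1=O(M^{2/3})$ to be a power of two. Since $nS\le N^2$ and $S=\Theta(N^\eps)$, constantly many levels of recursion reduce the set size to a power of two that is at most $S$. This leaves $O(1)$ stages. In each, Lemma~\ref{lem:perm} moves every set onto one machine, where it is sorted, and then moves it back.
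\end{proof}

\begin{lemma}[Routing]\label{lem:route}
One round of $\pi$ can be performed with $O(1)$ exchanges.
\end{lemma}

\begin{proof}
Machine $j$ writes each outgoing word as a record $(\mathrm{dest},1,j,\mathrm{index},\mathrm{word})$. It also writes two markers $(j,0)$ and $(j,2)$. Its other cells are blank, and blanks sort last. Every cell's content is tagged with its current location.

Sort lexicographically, let each marker note its position, and sort by tags to bring everything back. From the positions of its two markers, machine $j$ learns the number $n_j\le s$ of records addressed to it. It erases the markers and creates $s-n_j$ filler records addressed to itself. Now sort by destination. With machines and positions numbered from $0$, the records for machine $j$ occupy positions $js,\dots,(j+1)s-1$. A fixed permutation delivers them.
\end{proof}

Number the tokens from $0$. Token $i$ will hold all cells of machine $i\bmod n$, and we call it \emph{copy} $\floor{i/n}$ of that machine. Copies $0,\dots,A-1$ always exist, and all copy numbers are below $2A$.

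\begin{lemma}[One layer per exchange]\label{lem:layer}
One EMA layer with $H$ heads of dimension $O(BS/H)$ performs a local computation followed by an exchange.
\end{lemma}

\begin{proof}
The local computation is part of the value maps. Machine $(z,x)$ must send one packet of $S/f$ cells to each machine $(z,y)$. Identify $x$ and $y$ with triples in $\Z_H\times\Z_A\times\Z_B$. A value vector has $AB^2$ slots, indexed by $\Z_A\times\Z_B\times\Z_B$, and each slot holds one packet. Its dimension is $O(AB^2S/f)=O(BS/H)$. Queries and keys are tuples, encoded as integers in one coordinate.

Head $h\in\Z_H$ is defined as follows.
\begin{itemize}
\item Copy $\alpha<A$ of machine $(z,x)$ has key $(z,x_1+h,\alpha)$. For each $y_3$, slot $(x_2,x_3,y_3)$ of its value holds the packet for machine $(z,(x_1+h,\alpha,y_3))$. Its other slots are zero.
\item Copies numbered $A$ or higher have a key that matches no query.
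\item Every copy of machine $(z,y)$ has query $(z,y_1,y_2)$.
\end{itemize}
This query matches exactly $AB$ keys, namely those with $x_1=y_1-h$ and $\alpha=y_2$. Their values have disjoint supports. Multiplying the average by $AB$ and rounding to integers recovers them, and $O(\log N)$ bits of precision suffice. Slot $(x_2,x_3,y_3)$ holds the packet from $(z,(y_1-h,x_2,x_3))$ to $(z,y)$. Over all heads, every copy of $(z,y)$ receives all $f$ of its packets, including the one from itself.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
In the first layer, token $i$ has query and key $i\bmod n$. Its value holds its input word in coordinate $\floor{i/n}$ and is zero elsewhere. This needs dimension $2A=O(BS/H)$. The number of matches depends only on the position. So every copy of a machine recovers the input words of all its copies, and regards them as the contents of its first cells.

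A fixed permutation moves the input to the locations that $\pi$ expects. Lemma~\ref{lem:route} then runs the $R$ rounds. Another fixed permutation moves output word $i$ to cell $\floor{i/n}$ of machine $i\bmod n$, where the output map of token $i$ reads it. In total there are $O(R)$ exchanges, and each takes one layer by Lemma~\ref{lem:layer}. The dimension $O(BS/H)$ is as claimed in each case.
\end{proof}

\section{MPC can simulate ANNA-transformer}\label{app:converse}

We prove Theorem~\ref{thm:converse}. Let $s=\Theta(N^{\eps'})$, with a sufficiently large constant.

\begin{lemma}[MPC sorting and prefix sums~\cite{Goodrich,GSZ}]\label{lem:mpc}
Consider records of a common size $O(\sqrt s)$ and total size $M\le\poly(N)$ words. They can be sorted by comparisons, and their prefix sums can be computed, deterministically in $O(1)$ rounds on $O(1+M/s)$ machines.
\end{lemma}

We use the standard consequences. In $O(1)$ rounds we can group records by a label and then count, number, or sum the records of each group, or copy a field to all of them. We can also replace each record by a prescribed number of numbered copies, where $M$ now counts the output. Objects of up to $O(s)$ words are moved one entry at a time with $O(1)$-word labels. They are reassembled on machines assigned by prefix sums of their sizes.

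We keep the state of each token on one machine, where all its element-wise maps are evaluated. This takes $O(N^{1+\eps-\eps'})$ machines. It remains to evaluate the heads of one layer in $O(1)$ rounds. All heads run in parallel, with the head index included in every label.

\begin{proof}[Proof of Theorem~\ref{thm:converse}(i)]
A query or key may fill a constant fraction of a machine, so we first give these vectors short names, following~\cite{KMR}. Cut each one into $\ceil{\sqrt m}$ pieces of $\ceil{\sqrt m}$ words, padding with zeros. Sort all pieces, and replace each piece by its rank among the distinct pieces. Every vector now has $O(\sqrt s)$ words, and a second sort replaces it by a single rank. Two vectors have the same name exactly when they are equal.

Group the entries of the values by head, key name and coordinate. Compute the sum and count of each group, and copy them to the queries with that name. Each token then divides, or outputs $0$ if there was no match. The total memory is $O(NmH)=O(N^{1+\eps})$.
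\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}(ii) and (iii)]
Each token projects its queries and keys locally. The projected vectors are stored without rescaling, so they are exact and have $O(\min\{m,d_0\})$ words. All trials run in parallel.

\emph{Representation.} The \emph{descriptor} of a node lists its head, its trial, the center of its root, and the edges on its path. An edge is given by its type and by a pivot, or by two shell indices and possibly a filter index. The depth is constant, so a descriptor has $\polylog N$ words. It determines $o$, $\Delta$, $\tau$, and the part of the seed used at the node. We store one record per incidence between a point and a node, with the descriptor and the point's index and projected vector. Real quantities are recomputed locally from these records and the seed, and are never sent.

\emph{The forest.} The roots are formed by sorting on hash codes, which are recomputed at each comparison. The first key of each bucket is copied to the bucket, and a count decides whether to discard it.

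To generate a level, number the keys of each node. The seed then specifies the ranks of the pivots. Make $n_0$ copies of each record, and give the $j$-th copy the $j$-th pivot. Grouping the copies of a key finds its cluster, and the copies of a query become its records in the cluster children. Counting gives $|S|$ and all shell sizes. Next, copy each record once for each of its shell pairs and filters, and run the filter tests locally. Pruning and the removal of nodes without keys are again counts. So each level takes $O(1)$ rounds.

\emph{Blocks and witnesses.} The blocks that contain a key are determined by its rank in its leaf and the size of the leaf. Copy the values to these incidences and sum them coordinatewise.

If $|B|>mN^\theta$, cut $B$ into at most $2|B|/m$ chunks of at most $m$ keys. The values of a chunk take $O(m^2)=O(s)$ words, so we gather them on one machine. In one Lewis iteration, each chunk computes its contribution to $M(\sigma)$. The contributions are summed entrywise, and the sum is copied back to each chunk, which updates its own $\sigma_j$. All matrix entries are exact $O(\log N)$-bit numbers, because each $1/\sigma_j$ is an integer that is at most $N$. There are $O(1)$ iterations, and they use $O(m|B|)$ words for the block. The witnesses are then sampled from the seed, numbered, and truncated. This is the only step that needs $m^2=O(s)$.

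\emph{Queries.} At each level of blocks, a count enforces the cap $\Lambda$. Copy each remaining query record once per witness of its block, attach that witness, and test the distance. Counting the far witnesses decides acceptance. Finally, copy the sums of the accepted blocks to the queries and add them, one coordinate at a time. The unaudited variant needs only the forest and these sums.

\emph{Resources.} By the count in Appendix~\ref{app:alg}, which holds for every seed, each head uses $O(mN^{1+\beta+5\zeta})$ records of $\polylog N$ words. The total memory is $O(mH\,N^{1+\beta+6\zeta})$. Dividing by $s$ gives $P=O(N^{1+\eps-\eps'+\beta+6\zeta})$, which is the claimed bound by the choice of $\zeta$.
\end{proof}

\end{document}
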